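# A line segment test for hereditary error bounds of vector equilibrium problems with a polyhedral ordering cone

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies error bounds, in terms of regularized gap functions, for vector equilibrium problems on a Banach space ordered by a polyhedral cone. The bifunction is assumed to be subdifferentiable on the diagonal and to satisfy two regularity conditions along lines, but it need not be monotone. We prove that an error bound holds on every closed convex subset of the feasible set if and only if it holds, with the same modulus, on every line segment. The modulus is arbitrary in reflexive spaces and of square-root order in general Banach spaces. For such data, the bound of Hung, Novo and Tam follows from strong quasimonotonicity with respect to the cone, without a common solution of the component problems. For hemicontinuous vector variational inequalities, this condition is also necessary for the bound to hold on all closed convex subsets. The test can fail for countably many criteria. An application to a vector network equilibrium problem is given.

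**Keywords** Vector equilibrium problem · Regularized gap function · Error bound · Polyhedral cone · Weak compactness

**Mathematics Subject Classification** 90C33 · 90C29 · 49J40 · 46B10

## 1 Introduction

Equilibrium problems place optimization problems, variational inequalities and complementarity problems in a single format [1]. A gap function for such a problem is a nonnegative function that vanishes exactly at the solutions. An error bound uses its value to estimate the distance to the solution set. Regularized gap functions and their error bounds were developed for variational inequalities in [9, 20] and for scalar equilibrium problems in [17]. Error bounds for strongly pseudomonotone scalar variational inequalities can be found in [15].

Following work of Khan and Chen [14], Hung, Novo and Tam [11] treated a bifunction $F:\mathcal C\times\mathcal C\to\mathbb R^m$ and the order given by the cone $\mathcal G_A=\{u:Au\ge\mathbf 0\}$, where $A=(a_{ik})\in\mathbb R^{p\times m}$. Their main result [11, Theorem 3.3] assumes that $F(x,\cdot)$ is $\mathcal G_A$-convex and that:

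- $(\mathcal H_F)_1$: the $p$ scalar problems given by the components of $A\circ F$ have a common solution;
- $(\mathcal H_F)_2$: $F(x,y)+F(y,x)+\xi\|x-y\|^2(1,\dots,1)^\top\in-\mathcal G_A$ for some $\xi>0$ and all $x,y\in\mathcal C$;
- $(\mathcal H_A)$: $\mu:=\xi\min_i\sum_k a_{ik}>0$.

It states that the solution set $\mathbf S$ and the regularized gap function $\Omega$ satisfy

$$d(x,\mathbf S)\le\sqrt{\Omega(x)/(\mu-b)},\tag{1}$$

provided that the regularization constant $b$ is less than $\mu$. These hypotheses force $\mathbf S$ to be a single point. Indeed, if $x^*$ is a common solution and $x\ne x^*$, then $F(x,x^*)\in-\operatorname{int}\mathcal G_A$.

Error bounds are also known for vector variational inequalities with strongly monotone data [6, 7, 16] and for strongly convex vector optimization [8, 19]. In those settings, weighted sums of the criteria inherit the strong monotonicity or convexity, so scalarization is available. For linear vector optimization, Han [10] characterizes error bounds by slope and regularity conditions.

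We ask which condition on $F$ is exactly needed. Since $(\mathcal H_F)_2$ passes to subsets of $\mathcal C$, we consider *hereditary* error bounds, which remain valid under any additional closed convex constraint. We work in a Banach space under the regularity conditions $(\mathcal H_1)$–$(\mathcal H_3)$ of Sect. 2, which every hemicontinuous vector variational inequality satisfies. The results are as follows.

1. A hereditary error bound holds if and only if the same bound holds on all line segments (Theorem 3.1). This is true for every modulus in reflexive spaces, and for moduli of square-root order, such as the one in (1), in all Banach spaces.
2. Strong quasimonotonicity with respect to $\mathcal G_A$ can replace all three hypotheses above. For $\mathcal G_A$-convex data it yields the best constant for every $b>0$. For hemicontinuous vector variational inequalities it is also necessary for the hereditary bound (Theorem 3.2). It can hold when no weighted sum of the criteria is pseudomonotone (Example 4.1).
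3. The segment test fails in $c_0$ if countably many criteria are allowed (Example 3.2).

It is classical that generalized monotonicity can be checked on lines [13]. An error bound, by contrast, involves the solution set of the whole problem, and the solutions on a segment usually do not belong to it. To our knowledge, a segment test for error bounds has not been given before.

Section 2 contains the setting and three auxiliary lemmas. The main results are proved in Sect. 3 and applied to networks in Sect. 4. Section 5 concludes.

## 2 Preliminaries and notations

Let $X$ be a real Banach space and let $\mathcal C\subset X$ be nonempty, closed and convex. Let $F:\mathcal C\times\mathcal C\to\mathbb R^m$ satisfy $F(x,x)=\mathbf 0$. Inequalities between vectors, including strict ones, are componentwise, and $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^p$. We assume that $A$ has no zero row and that $\operatorname{int}\mathcal G_A=\{u:Au>\mathbf 0\}$ is nonempty. Put $\Phi=(\Phi_1,\dots,\Phi_p)=A\circ F$.

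For a nonempty closed convex set $D\subset\mathcal C$, consider

$$\mathrm{VEP}(D,F,\mathcal G_A):\quad\text{find }x\in D\text{ such that }F(x,y)\notin-\operatorname{int}\mathcal G_A\ \text{ for all }y\in D.$$

Its solution set is denoted by $\mathbf S(D)$. Thus $x\in D$ fails to be a solution exactly when $\Phi(x,y)<\mathbf 0$ for some $y\in D$.

As in [11], fix $\gamma>0$ and a function $\varrho$ with
$$\alpha\|x-y\|^2\le\varrho(x,y)\le(\beta-\alpha)\|x-y\|^2,\qquad \beta\ge2\alpha>0.$$
Put $b=\gamma(\beta-\alpha)$. If $\varrho(x,y)=\|x-y\|^2$, we take $b=\gamma$. The regularized gap function is

$$\Omega_D(x)=\sup_{y\in D}\Big(-\max_{1\le i\le p}\Phi_i(x,y)-\gamma\varrho(x,y)\Big),\qquad x\in D.$$

It is nonnegative, vanishes on $\mathbf S(D)$, and does not decrease when $D$ is enlarged. The function $F(x,\cdot)$ is *$\mathcal G_A$-convex* if every $\Phi_i(x,\cdot)$ is convex.

In the following conditions, $x,y\in\mathcal C$ and $i\in\{1,\dots,p\}$ are arbitrary, and $x_t=x+t(y-x)$.

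- $(\mathcal H_1)$: There are maps $T_i:\mathcal C\to X^*$ with $\Phi_i(x,y)\ge\langle T_i(x),y-x\rangle$.
- $(\mathcal H_2)$: $\limsup_{t\downarrow0}\Phi_i(x_t,y)\le\Phi_i(x,y)$.
- $(\mathcal H_3)$: $\limsup_{t\downarrow0}\,t^{-1}\big(\Phi_i(x,x_t)+\Phi_i(x_t,x)\big)\le0$.

Under $(\mathcal H_1)$ we fix any such maps, with no continuity required, and write $\langle T(x),v\rangle=(\langle T_i(x),v\rangle)_{i=1}^p$.

**Remark 2.1** By the Hahn–Banach theorem, $(\mathcal H_1)$ holds if each $F(x,\cdot)$ is $\mathcal G_A$-convex and Lipschitz near $x$. Condition $(\mathcal H_3)$ holds if $F$ is differentiable, and also under $(\mathcal H_F)_2$ and $(\mathcal H_A)$. All three conditions hold if
$$\Phi_i(x,y)=\langle B_i(x),y-x\rangle+\varphi_i(y)-\varphi_i(x),$$
where each $\varphi_i:X\to\mathbb R$ is convex and continuous, and each $B_i:\mathcal C\to X^*$ is weak\* continuous on segments. When all $\varphi_i$ vanish, we speak of a *hemicontinuous vector variational inequality*.

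The next three lemmas are needed only for nonreflexive spaces. The first is a construction of James [12], and we include its proof.

**Lemma 2.1** *Let $K\subset X$ be bounded, closed, convex and not weakly compact. Then there are $d_0>0$, points $z_n\in K$ and functionals $f_k\in X^*$ with $\|f_k\|\le1$ such that*
$$f_k(z_n)=0\quad(n<k),\qquad |f_k(z_n)-d_0|\le1/n\quad(n\ge k).$$

*Proof* The weak\* closure of $K$ in $X^{**}$ contains a point $z^{**}\notin X$. Take $0<d_0<d(z^{**},X)$. Given $z_1,\dots,z_{k-1}$, let $E$ be their span. The restriction of $z^{**}$ to $E^\perp$ has norm $d(z^{**},E)>d_0$. Hence some $f_k\in E^\perp$ with $\|f_k\|\le1$ satisfies $z^{**}(f_k)=d_0$. Now choose $z_k\in K$ with $|f_j(z_k)-d_0|\le1/k$ for all $j\le k$. □

Let $\mathcal D$ be the set of increasing piecewise affine bijections of $[0,1]$ with finitely many breakpoints, all dyadic, and with slopes in $\{\frac12,1,2\}$. This subset of Thompson's group [5] is closed under inversion. Derivatives of its elements are taken from the right. Let $\lambda_l$ be the uniform probability measure on $2^{-l}\mathbb Z\cap[0,1)$, and put
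$$\nu_L=\frac1L\sum_{l=L+1}^{2L}\lambda_l .$$
For every interval $I\subset[0,1]$, $\nu_L(I)$ tends to the length of $I$. The image of a measure $\nu$ under $g$ is denoted by $g_\#\nu$.

**Lemma 2.2**

(i) *If $g\in\mathcal D$, then $g_\#\nu_L-(g^{-1})'\nu_L\to0$ in total variation as $L\to\infty$.*

(ii) *Let $g$ be a $C^1$ bijection of $[0,1]$ with $\frac12<g'<2$. Then there are $g_k\in\mathcal D$ such that $g_k\to g$ uniformly, while $g_k'\to g'$ and $(g_k^{-1})'\to(g^{-1})'$ weakly\* in $L^\infty$.*

*Proof* (i) Let $I$ be a right-open piece on which $g(u)=2^ju+c$. The number $c$ is dyadic. So for large $l$, the image of $\lambda_l|_I$ is $2^{-j}\lambda_{l-j}|_{g(I)}$. On $g(I)$ we have $(g^{-1})'=2^{-j}$. Shifting the index $l$ by $j\in\{-1,0,1\}$ changes $\nu_L$ by at most $2/L$ in total variation. Summing over the pieces proves (i).

(ii) Take a fine dyadic partition. At its nodes, approximate $g$ by dyadic values, keeping the endpoints fixed and all difference quotients in $(\frac12,2)$. Consider a cell of width $w$ with increment $w'$. If $w'\ge w$, use slope $2$ on a length $w'-w$. Otherwise use slope $\frac12$ on a length $2(w-w')$. Use slope $1$ on the rest of the cell.

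This gives $g_k\in\mathcal D$ with $g_k\to g$ and $g_k^{-1}\to g^{-1}$ uniformly. Since all the derivatives are bounded by $2$, they converge weakly\*. □

**Lemma 2.3** *For every $h=(h_1,\dots,h_p)\in L^\infty([0,1];\mathbb R^p)$ and $c>0$, there is $\zeta\in C_c^\infty(0,1)$ such that*
$$\|\zeta\|_\infty=1,\qquad\int_0^1h\,\zeta'=\mathbf 0,\qquad Q(\zeta):=-\int_0^1h_1\,(\zeta^2)''<c.$$

*Proof* Let $I\subset(0,1)$ be an open interval. Choose $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$ and $\chi=1$ on a subinterval $J$. For distinct points $u_1,\dots,u_N\in J$, take a smooth partition of unity $\pi_1,\dots,\pi_N$ on $[0,1]$ with $\pi_j(u_j)=1$.

The functions $\chi_j=\chi\pi_j(\sum_k\pi_k^2)^{-1/2}$ have supremum norm one, and $\sum_j\chi_j^2=\chi^2$. Therefore $\sum_jQ(\chi_j)=Q(\chi)$. For large $N$, one of them satisfies $Q(\chi_j)\le c/(p+2)$.

Doing this in $p+1$ disjoint intervals gives functions $\zeta_0,\dots,\zeta_p$. Some combination $\zeta=\sum_jc_j\zeta_j$ with $\max_j|c_j|=1$ satisfies the $p$ equations $\int h\zeta'=\mathbf 0$. The supports are disjoint, so $\|\zeta\|_\infty=1$ and $Q(\zeta)=\sum_jc_j^2Q(\zeta_j)<c$. □

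## 3 Main results

**Definition 3.1** A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\lim_{s\downarrow0}\omega(s)=0$. The *error bound with modulus $\omega$ holds on $D$* if $\mathbf S(D)\neq\emptyset$ and
$$d(x,\mathbf S(D))\le\omega(\Omega_D(x))\qquad\text{for all }x\in D.$$
It is *hereditary* if it holds on every nonempty closed convex set $D\subset\mathcal C$.

We begin with two elementary facts. The second uses Minty's argument [18]. Under $(\mathcal H_1)$, define for $w\in\mathcal C$ the weakly open set
$$U_w=\{z\in X:\langle T(w),z-w\rangle>\mathbf 0\}.$$

**Lemma 3.1** *Assume $(\mathcal H_1)$ and $(\mathcal H_2)$.*

(i) *The function $\Omega_D$ is finite, and $\Omega_{[z,x]}(x)\le\max\{0,\min_i\langle T_i(x),x-z\rangle\}$ for all $x,z\in\mathcal C$.*

(ii) *Every $z\in D\setminus\mathbf S(D)$ belongs to $U_w$ for some $w\in D$.*

*Proof* (i) Both assertions follow from $-\max_i\Phi_i(x,y)\le\min_i\langle T_i(x),x-y\rangle$ and $\varrho(x,y)\ge\alpha\|x-y\|^2$.

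(ii) Choose $y\in D$ with $\Phi(z,y)<\mathbf 0$. By $(\mathcal H_2)$, there is $w=z+t(y-z)$ with $0<t<1$ and $\Phi(w,y)<\mathbf 0$. Then $\langle T(w),y-w\rangle<\mathbf 0$, and $z-w$ is a negative multiple of $y-w$. □

The next result replaces reflexivity. Restrictions of this kind on the underlying space are known for uniformly convex functions [2]. Here there is no potential, no continuity, and no hypothesis on any single component.

**Proposition 3.1** *Let $K\subset X$ be bounded, closed and convex, let $T_1,\dots,T_p:K\to X^*$ be arbitrary maps, and let $\kappa>0$. Suppose that, for all $x,y\in K$,*
$$\langle T(x),y-x\rangle>\mathbf 0\ \Longrightarrow\ \langle T(y),y-x\rangle\ge\kappa\|y-x\|^2\mathbf 1,\tag{2}$$
*and that the premise of (2) holds for at least one pair. Then $K$ is weakly compact.*

*Proof* Suppose that $K$ is not weakly compact. We transfer (2) to functions on $[0,1]$ and contradict Lemma 2.3.

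*Step 1: localization.* After a translation, we may assume that $0\in K$ and $\langle T(0),x_0\rangle>\mathbf 0$ for some $x_0\in K$. The set
$$U=\{x\in K:\langle T(0),x\rangle>\mathbf 0,\ \|x\|>\|x_0\|/2\}$$
is nonempty and open in $K$. With $c_0=\kappa\|x_0\|^2/4$, (2) gives
$$\langle T(x),x\rangle\ge c_0\mathbf 1\qquad(x\in U).\tag{3}$$

By Baire's theorem, there are $M>0$ and a nonempty relatively open set $V\subset U$ in which the points with $\max_i\|T_i(x)\|\le M$ are dense. For each $x\in V$ and $L\in\mathbb N$, fix such a point $x^L\in V$ with $\|x^L-x\|\le1/L$.

Contracting $K$ towards a point of $V$, we obtain a homothetic copy $K'\subset K$ and a number $t_0\in(0,1)$ such that $tK'\subset V$ for all $t\in[t_0,1]$. Apply Lemma 2.1 to $K'$ to obtain $d_0$, $z_n$ and $f_k$.

*Step 2: limit functions.* We use iterated limits in the manner of spreading models [4]. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and attach a variable $n_u\in\mathbb N$ to each $u\in[0,1]$. For a bounded function of $n_{u_1},\dots,n_{u_k}$, where $u_1<\dots<u_k$, put
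$$\operatorname{Lim}=\lim_{n_{u_1}\to\mathcal U}\cdots\lim_{n_{u_k}\to\mathcal U}.$$
This is the limit along an ultrafilter containing the set $\{N<n_{u_1}<\dots<n_{u_k}\}$ for every $N$. It does not change if unused variables are added, or if the variables are relabelled by an increasing bijection of $[0,1]$.

For a finitely supported probability measure $\nu$ on $[0,1]$, let
$$Z(\nu)=\sum_u\nu(\{u\})\,z_{n_u}\in K'.$$
For $t\in[t_0,1]$ and $u\in[0,1]$, define
$$a_L^t(u)=\operatorname{Lim}\big\langle T\big((tZ(\nu_L))^L\big),z_{n_u}\big\rangle\in\mathbb R^p.$$
The components of these vectors are bounded by $M'=M\sup_{x\in K}\|x\|$.

For a step function $\phi$, the vector $\lim_{L\to\mathcal U}\int\phi\,a_L^t\,d\nu_L$ is linear in $\phi$, and its components are bounded by $M'\|\phi\|_{L^1}$. Hence there is $h^t\in L^\infty([0,1];\mathbb R^p)$ such that
$$\lim_{L\to\mathcal U}\int\phi\,a_L^t\,d\nu_L=\int_0^1\phi\,h^t\qquad\text{for all step functions }\phi.\tag{4}$$

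Write $\operatorname{LIM}=\lim_{L\to\mathcal U}\operatorname{Lim}$, which is again a limit along an ultrafilter. Applying it to (3) at the points $(tZ(\nu_L))^L$ gives
$$t\int_0^1h^t\ge c_0\mathbf 1.\tag{5}$$

*Step 3: the limit form of (2).* Let $s,t\in[t_0,1]$ and $g\in\mathcal D$. Put
$$x=tZ(\nu_L),\qquad y=sZ\big((g^{-1})_\#\nu_L\big).$$
Lemma 2.2(i) and (4) yield
$$\operatorname{LIM}\langle T(x^L),y-x\rangle=\int_0^1h^t\,(sg'-t).$$
Relabelling each $n_u$ as $n_{g(u)}$ turns $y$ into $sZ(\nu_L)$ and $x$ into $tZ(g_\#\nu_L)$. Therefore, in the same way,
$$\operatorname{LIM}\langle T(y^L),y-x\rangle=\int_0^1h^s\,\big(s-t(g^{-1})'\big).$$
Moreover, $\operatorname{Lim}f_{n_u}(Z(\nu))=d_0\,\nu([u,1])$ by Lemma 2.1. Hence
$$\operatorname{LIM}\|y-x\|\ge d_0\,|s(1-g(u))-t(1-u)|\qquad(u\in[0,1]).$$

None of these three limits changes when $y-x$ is replaced by $y^L-x^L$. If the first limit is positive, then the premise of (2) holds for the pair $x^L,y^L$ on a set in the ultrafilter. Consequently,
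$$\int_0^1h^t(sg'-t)>\mathbf 0\ \Longrightarrow\ \int_0^1h_1^s\big(s-t(g^{-1})'\big)\ge\kappa d_0^2\max_u|s(1-g(u))-t(1-u)|^2.\tag{6}$$
The premise of (6) is strict, so Lemma 2.2(ii) extends (6) to all $C^1$ bijections $g$ of $[0,1]$ with $\frac12<g'<2$.

*Step 4: choice of $t$.* There are $t\in[t_0,1)$ and numbers $s_k\in(t,1]$ such that $s_k\to t$ and $h^{s_k}\to h^t$ in $L^1$.

Suppose not. Then to each $t\in[t_0,1)$ we can assign a rational $r\in(t,1]$ and a member $W$ of a fixed countable base of $L^1([0,1];\mathbb R^p)$ such that $h^t\in W$ and $h^s\notin W$ for $t<s<r$. Two numbers $t<t'$ cannot receive the same pair $(r,W)$, since then $t<t'<r$ and $h^{t'}\in W$. This would make $[t_0,1)$ countable.

*Step 5: contradiction.* Fix $t$ as in Step 4 and put $h=h^t$. Let $\zeta\in C_c^\infty(0,1)$ satisfy $\|\zeta\|_\infty=1$ and $\int h\zeta'=\mathbf 0$. Put $g(u)=u+\varepsilon\zeta(u)$ with $\varepsilon>0$ small. By (5),
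$$\int_0^1h\,(s_kg'-t)=(s_k-t)\int_0^1h>\mathbf 0.$$
Apply (6) with $s=s_k$, let $k\to\infty$, and divide by $t$:
$$\int_0^1h_1\big(1-(g^{-1})'\big)\ge\kappa d_0^2\,t\,\varepsilon^2.$$
Taylor's formula gives, uniformly on $[0,1]$,
$$1-(g^{-1})'=\varepsilon\zeta'-\tfrac12\varepsilon^2(\zeta^2)''+O(\varepsilon^3).$$
Since $\int h_1\zeta'=0$, letting $\varepsilon\downarrow0$ shows that $Q(\zeta)\ge2\kappa d_0^2t$ for every such $\zeta$. This contradicts Lemma 2.3. □

We can now prove the segment test.

**Theorem 3.1** *Assume $(\mathcal H_1)$–$(\mathcal H_3)$, and let $\omega$ be a modulus. Suppose that $X$ is reflexive or that $\omega(s)=O(\sqrt s)$ as $s\downarrow0$. Then the following statements are equivalent:*

(a) *the error bound with modulus $\omega$ is hereditary;*

(b) *the error bound with modulus $\omega$ holds on every line segment in $\mathcal C$;*

(c) *for all $x,z\in\mathcal C$,*
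$$\langle T(z),x-z\rangle>\mathbf 0\ \Longrightarrow\ \|x-z\|\le\omega\big(\Omega_{[z,x]}(x)\big).$$

*Statement (c) also implies that every $\mathbf S(D)$ is weakly closed. Condition $(\mathcal H_3)$ is used only for (b)⇒(c).*

*Proof* The implication (a)⇒(b) is immediate.

(b)⇒(c). Let $v=x-z$ satisfy $\langle T(z),v\rangle>\mathbf 0$. Put $z_s=z+sv$ and $\sigma(s)=\min_i\langle T_i(z_s),v\rangle$. By $(\mathcal H_1)$,
$$\Phi(z_s,z_{s'})\ge(s'-s)\sigma(s)\mathbf 1\qquad(0\le s<s'\le1).\tag{7}$$
Call $s\in(0,1]$ *descending* if $\Phi(z_s,y)<\mathbf 0$ for some $y\in[z,z_s]$. We make two observations.

First, if $s<1$ and $\sigma(s)>0$, then (7) and $(\mathcal H_3)$ give $\Phi(z_{s'},z_s)<\mathbf 0$ for all $s'>s$ close to $s$. All these $s'$ are descending.

Second, if every point of $(0,s]$ is descending, then $z$ is the only possible solution on $[z,z_s]$. By (b) and Lemma 3.1(i),
$$s\|v\|\le\omega\big(\Omega_{[z,z_s]}(z_s)\big)\le\omega\big(\max\{0,s\sigma(s)\}\big).\tag{8}$$

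Let $s^*$ be the supremum of those $s\le1$ for which every point of $(0,s]$ is descending. Since $\sigma(0)>0$, we have $s^*>0$. Since $\omega$ tends to zero at zero, (8) shows that $\sigma$ has a positive lower bound on $[s^*/2,s^*)$.

Now (7) with $s'=s^*$, together with $(\mathcal H_3)$ at $z_{s^*}$, gives $\Phi(z_{s^*},z_s)<\mathbf 0$ for $s<s^*$ close to $s^*$. Hence $s^*$ is descending, (8) holds at $s^*$, and $\sigma(s^*)>0$. The first observation then forces $s^*=1$. Inequality (8) with $s=1$ proves (c).

(c)⇒(a). Let $w\in\mathcal C$ and $z\in\mathcal C\cap U_w$. Then $z\ne w$, so (c) and Lemma 3.1(i) give
$$\min_i\langle T_i(z),z-w\rangle\ge\Omega_{[w,z]}(z)>0.\tag{9}$$
Fix a nonempty closed convex set $D\subset\mathcal C$. By (9), $\Omega_D>0$ on $D\cap U_w$ for every $w\in D$. With Lemma 3.1(ii), this shows that
$$\mathbf S(D)=D\setminus\bigcup_{w\in D}U_w.$$
In particular, $\mathbf S(D)$ is weakly closed.

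Fix $x\in D$, and put $r=\omega(\Omega_D(x))$ and $B=\{z\in D:\|z-x\|\le r\}$. We must show that $B$ meets $\mathbf S(D)$. Suppose that it does not. Then the sets $U_w$, $w\in D$, cover $B$.

We claim that $B$ is weakly compact. This is clear if $X$ is reflexive. Otherwise, choose $c,s_0>0$ with $\omega(s)\le c\sqrt s$ on $[0,s_0]$. Take a bounded closed convex set $K\subset D$ containing $B$ and a point $w$ with $x\in U_w$. If $w',z\in K$ and $z\in U_{w'}$, then (c) gives
$$\Omega_{[w',z]}(z)\ge\min\{s_0,\;c^{-2}\|z-w'\|^2\}.$$
By (9), condition (2) holds on $K$ with $\kappa=\min\{s_0(\operatorname{diam}K)^{-2},c^{-2}\}$. Proposition 3.1 shows that $K$, and hence $B$, is weakly compact.

Choose $w_1,\dots,w_k\in D$ such that the sets $W_j=U_{w_j}$ cover $B$. Put $w_0=x$ and $W_0=\{z\in X:\|z-x\|>r\}$. The open sets $W_0,\dots,W_k$ cover the polytope $P=\operatorname{conv}\{w_0,\dots,w_k\}\subset D$. Following Browder [3], take a continuous partition of unity $(\pi_j)$ on $P$ subordinate to this cover. Brouwer's theorem gives $z\in P$ with $z=\sum_j\pi_j(z)w_j$. Thus
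$$\pi_0(z)\langle T(z),x-z\rangle=\sum_{j=1}^k\pi_j(z)\langle T(z),z-w_j\rangle.\tag{10}$$

We have $\pi_0(z)<1$, since otherwise $z=x\in W_0$. By (9), the right side of (10) is therefore positive in every component. It follows that $\pi_0(z)>0$ and $\langle T(z),x-z\rangle>\mathbf 0$. The first inequality gives $\|x-z\|>r$. By (c), the second gives
$$\|x-z\|\le\omega\big(\Omega_{[z,x]}(x)\big)\le\omega(\Omega_D(x))=r.$$
This contradiction completes the proof. □

We now express the test as a monotonicity condition.

**Definition 3.2** The bifunction $F$ is *strongly $\mathcal G_A$-quasimonotone with constant $\mu>0$* if, for all $x,z\in\mathcal C$,
$$F(z,x)\in\operatorname{int}\mathcal G_A\ \Longrightarrow\ \Phi(x,z)\le-\mu\|x-z\|^2\mathbf 1.$$

Conditions $(\mathcal H_F)_2$ and $(\mathcal H_A)$ imply this property with the constant $\mu$ of (1). Definition 3.2 imposes nothing on a pair $(z,x)$ unless all components of $\Phi(z,x)$ are positive. Put
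$$\kappa(\mu,b)=\max_{0\le t\le1}(\mu t-bt^2)=\begin{cases}\mu-b,&b\le\mu/2,\\ \mu^2/(4b),&b>\mu/2.\end{cases}$$

**Theorem 3.2** *Assume $(\mathcal H_1)$ and $(\mathcal H_2)$, and let $\mu,\gamma>0$.*

(i) *Let $F$ be strongly $\mathcal G_A$-quasimonotone with constant $\mu$ and $\mathcal G_A$-convex in the second variable. Then, for every nonempty closed convex set $D\subset\mathcal C$,*
$$\mathbf S(D)\ne\emptyset\quad\text{and}\quad d(x,\mathbf S(D))\le\sqrt{\frac{\Omega_D(x)}{\kappa(\mu,b)}}\quad\text{for all }x\in D.\tag{11}$$
*If $b<\mu$, the same holds without convexity, with $\mu-b$ in place of $\kappa(\mu,b)$.*

(ii) *For a hemicontinuous vector variational inequality with $\varrho(x,y)=\|x-y\|^2$, (11) holds for all such $D$ if and only if $F$ is strongly $\mathcal G_A$-quasimonotone with constant $\mu$.*

*Proof* (i) Let $\langle T(z),x-z\rangle>\mathbf 0$ and $r=\|x-z\|$. Then $\Phi(z,x)>\mathbf 0$, so $\Phi(x,z)\le-\mu r^2\mathbf 1$. Taking $y=z$ in the gap function gives $\Omega_{[z,x]}(x)\ge(\mu-b)r^2$.

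Under convexity, $y=x+t(z-x)$ satisfies $\Phi(x,y)\le-t\mu r^2\mathbf 1$ for $t\in[0,1]$. Hence $\Omega_{[z,x]}(x)\ge\kappa(\mu,b)r^2$. In both cases, the implication (c)⇒(a) of Theorem 3.1 applies.

(ii) Sufficiency follows from (i). For necessity, take $T_i=B_i$ in Remark 2.1, so that $(\mathcal H_1)$–$(\mathcal H_3)$ hold. Let $\Phi(z,x)>\mathbf 0$, and put $r=\|x-z\|$ and $\mu'=-\max_i\Phi_i(x,z)/r^2$. By Theorem 3.1,
$$\kappa(\mu,\gamma)r^2\le\Omega_{[z,x]}(x)=r^2\max_{0\le t\le1}(\mu't-\gamma t^2).$$
Thus $\mu'>0$. Since $\kappa(\cdot,\gamma)$ is strictly increasing on $(0,\infty)$, we obtain $\mu'\ge\mu$. □

**Remark 3.1** Theorem 3.2 removes $(\mathcal H_F)_1$ and the restriction on $\gamma$ from [11, Theorem 3.3], and it weakens $(\mathcal H_F)_2$. Its constant is strictly better than that in (1) when $\mu/2<b<\mu$. In exchange, it requires completeness of $X$, $(\mathcal H_1)$ and $(\mathcal H_2)$, which [11, Theorem 3.3] does not.

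Completeness cannot be dropped. Let $\mathcal C=X$ be the finitely supported sequences with the $\ell^2$ norm, let $a\in\ell^2\setminus X$, and take $A=I$ and
$$F(x,y)=\big(\langle x,y-x\rangle,\ \langle x-a,y-x\rangle\big).$$
Condition $(\mathcal H_F)_2$ holds. By separation in $\mathbb R^2$, every solution has the form $ta$ with $t\in[0,1]$, so $\mathbf S(\mathcal C)=\{0\}$. However, $\Omega_{\mathcal C}(x)\le\|x-a\|^2/(4\gamma\alpha)\to0$ as $x\to a$.

Next we consider the Moreau–Yosida regularization used in [11, 20]. Let $\delta,\eta>0$, and let $\psi$ satisfy $\psi(x,x)=0$ and $\psi(x,u)\ge\eta\|x-u\|^2$. Put
$$\Delta_D(x)=\inf_{u\in D}\{\Omega_D(u)+\delta\psi(x,u)\}.$$

**Theorem 3.3** *Under the assumptions of Theorem 3.2(i), including convexity, $\Delta_D$ is a gap function for $\mathrm{VEP}(D,F,\mathcal G_A)$, and*
$$d(x,\mathbf S(D))\le\sqrt{\Big(\frac1{\kappa(\mu,b)}+\frac1{\delta\eta}\Big)\Delta_D(x)}\qquad(x\in D).\tag{12}$$

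*Proof* For $u\in D$, (11) and the Cauchy–Schwarz inequality give
$$d(x,\mathbf S(D))^2\le\big(d(u,\mathbf S(D))+\|x-u\|\big)^2\le\Big(\frac1{\kappa(\mu,b)}+\frac1{\delta\eta}\Big)\big(\Omega_D(u)+\delta\psi(x,u)\big).$$
Taking the infimum proves (12). Since $0\le\Delta_D\le\Omega_D$ and $\mathbf S(D)$ is closed, $\Delta_D$ vanishes exactly on $\mathbf S(D)$. □

Unlike [11, Theorem 3.4], this result does not assume that the feasible set is compact.

**Example 3.1** Let $\mathcal C=[0,\infty)$, $A=(1)$, $F(x,y)=\mu x(y-x)$, $\varrho=\psi=(x-y)^2$ and $\eta=1$. Then $\mathbf S(\mathcal C)=\{0\}$ and, with $\kappa=\kappa(\mu,\gamma)$,
$$\Omega_{\mathcal C}(x)=\kappa x^2,\qquad\Delta_{\mathcal C}(x)=\frac{\kappa\delta}{\kappa+\delta}\,x^2.$$
Equality holds in (11) and (12) for $D=\mathcal C$, so both constants are best possible.

The next example shows that Theorem 3.1 needs both a finite number of criteria and $(\mathcal H_3)$. Its second term comes from the Funk metric of a ball.

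**Example 3.2** Let $\mathcal C$ be the closed unit ball of $c_0$. The function $\ell(x)=1+\sum_{n\ge1}2^{-n}x_n$ is positive on $\mathcal C$ and has infimum zero. Let $\mathcal F$ consist of the coordinate functionals and their negatives, and put
$$\Phi_f(x,y)=\frac{\ell(y)}{\ell(x)}-1+\frac{f(y-x)}{2(3-f(x))}\qquad(f\in\mathcal F).$$
Each $\Phi_f$ defines a variational inequality with a continuous operator, so it satisfies $(\mathcal H_1)$–$(\mathcal H_3)$. Order these criteria by the positive cone of $\ell^\infty(\mathcal F)$. This amounts to replacing $\max_i\Phi_i$ by $\sup_f\Phi_f$. Since
$$\sup_f\Phi_f(x,y)\le\frac{\ell(y)}{\ell(x)}-\frac12,$$
the problem on $\mathcal C$ has no solution.

For $x\ne z$ in $\mathcal C$, let $N=\max_f f(z-x)/(3-f(z))$. Then $\|x-z\|/4\le N\le1$, and
$$\min_f\Phi_f(z,x)=\frac{\ell(x)}{\ell(z)}-1-\frac N2,\qquad\max_f\Phi_f(x,z)=\frac{\ell(z)}{\ell(x)}-1+\frac N{2(1+N)}.$$
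If the first quantity is positive, the second is at most
$$-\frac{N^2}{(2+N)(2+2N)}\le-\frac{\|x-z\|^2}{192}.$$

On a segment with direction $v\ne0$, these extrema are attained in the finite set $\{f:|f(v)|\ge\|v\|/2\}$, because $2\le3-f(x)\le4$. Theorem 3.2, applied to this finite family on the segment, shows that (11) holds on every segment with $\mu=1/192$. Thus (b) holds and (a) fails.

The single bifunction $\sup_f\Phi_f$ has the same solution sets and gap functions, and it satisfies $(\mathcal H_1)$ and $(\mathcal H_2)$. Hence $(\mathcal H_3)$ cannot be omitted from Theorem 3.1 either.

**Remark 3.2** Theorem 3.1 does not characterize error bounds on $\mathcal C$ alone. For $\mathcal C=\mathbb R$, $A=(1)$, $F(x,y)=-x(y-x)$ and $\varrho=(x-y)^2$, we have $\mathbf S(\mathcal C)=\{0\}$ and $\Omega_{\mathcal C}(x)=x^2/(4\gamma)$. No hereditary bound exists, since $\mathbf S([\varepsilon,1])=\{1\}$ and $\Omega_{[\varepsilon,1]}(\varepsilon)\le\varepsilon$ for $0<\varepsilon<1$.

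## 4 Application to a vector network equilibrium problem

We use the model of [11, Sect. 4]. A network has $N$ paths, grouped into sets $\mathcal P_w$ by origin–destination pairs $w\in\mathcal W$ with demands $\hat d_w\ge0$. The set of feasible flows is
$$\mathbf H=\Big\{\mathbf f\in\mathbb R_+^N:\sum_{k\in\mathcal P_w}f_k=\hat d_w\ \text{ for all }w\in\mathcal W\Big\}.$$
The columns $\mathcal T_k(\mathbf f)$ of the matrix $\mathcal T(\mathbf f)\in\mathbb R^{m\times N}$ are the vector costs of the paths. A flow is in *$\mathcal G_A$-equilibrium* if $f_k=0$ whenever $\mathcal T_k(\mathbf f)-\mathcal T_l(\mathbf f)\in\operatorname{int}\mathcal G_A$ for two paths $k,l$ of the same pair.

Put $F(\mathbf f,\mathbf h)=\mathcal T(\mathbf f)(\mathbf h-\mathbf f)$. Every flow in $\mathbf S(\mathbf H)$ is in $\mathcal G_A$-equilibrium [11, Proposition 4.1]. Closed convex sets $D\subset\mathbf H$ represent side constraints, such as arc capacities or emission limits.

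**Theorem 4.1** *Let $\mathcal T$ be continuous, let $\varrho(\mathbf f,\mathbf h)=\|\mathbf f-\mathbf h\|^2$, and let $\mu,\gamma>0$. Then (11) holds for every nonempty closed convex set $D\subset\mathbf H$ if and only if, for all $\mathbf f,\mathbf h\in\mathbf H$,*
$$A\mathcal T(\mathbf f)(\mathbf h-\mathbf f)>\mathbf 0\ \Longrightarrow\ A\mathcal T(\mathbf h)(\mathbf h-\mathbf f)\ge\mu\|\mathbf h-\mathbf f\|^2\mathbf 1.\tag{13}$$
*In that case (12) also holds, and every $\mathbf f\in\mathbf H$ lies within distance $\sqrt{\Omega_{\mathbf H}(\mathbf f)/\kappa(\mu,\gamma)}$ of a flow in $\mathcal G_A$-equilibrium.*

*Proof* The problem is a hemicontinuous vector variational inequality, and (13) is Definition 3.2 for it. Apply Theorems 3.2 and 3.3. The distance to $\mathbf S(\mathbf H)$ is attained because this set is compact. □

**Example 4.1** Take two parallel arcs, demand $6$, two criteria and $A=I$. Write $\mathbf f=(3+s,3-s)$ with $|s|\le3$. Let
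$$\mathcal T_1(\mathbf f)=(25+\tau_1(s),\,25+\tau_2(s))^\top,\qquad\mathcal T_2(\mathbf f)=(25,25)^\top,$$
where
$$\tau_1(s)=(s+2)(s-1)^2,\qquad\tau_2(s)=(s-2)(s+1)^2=\tau_1(s)-4.$$
If $\mathbf h$ has parameter $s'$, then $F_j(\mathbf f,\mathbf h)=\tau_j(s)(s'-s)$ and $\|\mathbf h-\mathbf f\|^2=2(s'-s)^2$ in the Euclidean norm.

The premise of (13) means that $2<s<s'$ or $s'<s<-2$. In the first case, $\tau_1(s')\ge\tau_2(s')\ge9(s'-s)$, and the second case is symmetric. Thus (13) holds with $\mu=9/2$. The set $\mathbf S(\mathbf H)$ corresponds to $s\in[-2,2]$, and for $\gamma=1$ we obtain
$$d(\mathbf f,\mathbf S(\mathbf H))\le\sqrt{2\,\Omega_{\mathbf H}(\mathbf f)/7}.$$

The two component problems have the solution sets $\{-2,1\}$ and $\{-1,2\}$, so $(\mathcal H_F)_1$ fails. Every convex combination of $\tau_1$ and $\tau_2$ has the form $\tau(s)=s^3-3s+c$ with $|c|\le2$. Pseudomonotonicity would require that $\tau(s)(s'-s)\ge0$ imply $\tau(s')(s'-s)\ge0$. This fails at $(s,s')=(-1,1)$ if $c<2$, and at $(1,-1)$ if $c=2$. So neither a component nor any weighted sum of the components is pseudomonotone.

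## 5 Conclusions

Under $(\mathcal H_1)$–$(\mathcal H_3)$, hereditary error bounds for vector equilibrium problems with a polyhedral ordering cone are determined by line segments, with no loss in the modulus (Theorem 3.1). This holds for all moduli in reflexive spaces and for moduli of square-root order in all Banach spaces.

For data satisfying $(\mathcal H_1)$ and $(\mathcal H_2)$, the bounds of [11] extend with optimal constants to $\mathcal G_A$-convex, strongly $\mathcal G_A$-quasimonotone problems, whose solution sets need not be single points (Theorems 3.2 and 3.3). For hemicontinuous vector variational inequalities, including the network model, this quasimonotonicity is exactly the condition for the hereditary bound (11).

## References

1. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
2. Borwein, J., Guirao, A.J., Hájek, P., Vanderwerff, J.: Uniformly convex functions on Banach spaces. Proc. Amer. Math. Soc. **137**, 1081–1091 (2009)
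3. Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. **177**, 283–301 (1968)
4. Brunel, A., Sucheston, L.: On B-convex Banach spaces. Math. Systems Theory **7**, 294–299 (1974)
5. Cannon, J.W., Floyd, W.J., Parry, W.R.: Introductory notes on Richard Thompson's groups. Enseign. Math. **42**, 215–256 (1996)
6. Charitha, C., Dutta, J.: Regularized gap functions and error bounds for vector variational inequalities. Pac. J. Optim. **6** (2010)
7. Charitha, C., Dutta, J., Lalitha, C.S.: Gap functions for vector variational inequalities. Optimization **64**, 1499–1520 (2015)
8. Dutta, J., Kesarwani, P., Gupta, S.: Gap functions and error bounds for nonsmooth convex vector optimization problem. Optimization **66**, 1807–1836 (2017)
9. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99–110 (1992)
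10. Han, Y.: Directional derivatives and error bounds of merit functions in vector optimization. arXiv:2607.18781 (2026)
11. Hung, N.V., Novo, V., Tam, V.M.: Error bound analysis for vector equilibrium problems with partial order provided by a polyhedral cone. J. Global Optim. **82**, 139–159 (2022)
12. James, R.C.: Weakly compact sets. Trans. Amer. Math. Soc. **113**, 129–140 (1964)
13. Karamardian, S., Schaible, S., Crouzeix, J.-P.: Characterizations of generalized monotone maps. J. Optim. Theory Appl. **76**, 399–413 (1993)
14. Khan, S.A., Chen, J.W.: Gap functions and error bounds for generalized mixed vector equilibrium problems. J. Optim. Theory Appl. **166**, 767–776 (2015)
15. Kim, D.S., Vuong, P.T., Khanh, P.D.: Qualitative properties of strongly pseudomonotone variational inequalities. Optim. Lett. **10**, 1669–1679 (2016)
16. Li, J., Mastroeni, G.: Vector variational inequalities involving set-valued mappings via scalarization with applications to error bounds for gap functions. J. Optim. Theory Appl. **145**, 355–372 (2010)
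17. Mastroeni, G.: Gap functions for equilibrium problems. J. Global Optim. **27**, 411–426 (2003)
18. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
19. Tanabe, H., Fukuda, E.H., Yamashita, N.: New merit functions for multiobjective optimization and their properties. arXiv:2010.09333 (2020)
20. Yamashita, N., Fukushima, M.: Equivalent unconstrained minimization and global error bounds for variational inequality problems. SIAM J. Control Optim. **35**, 273–284 (1997)
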